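\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\unif}{\mathrm{unif}}

\title{First-Order Optimality of the Greedy Policy for Every Prior\\ in the High-Dimensional Linear Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear contextual bandits with random arm features, Gaussian noise, and a high-dimensional parameter that may be sparse or have any other structure. The greedy policy is known to attain good regret rates when the features are diverse, but a rate does not say how much exploration could gain. We prove that, to first order, it gains nothing. For every prior, dimension and horizon, the Bayes regret of the greedy policy is at most $1+\varepsilon$ times that of the optimal policy, plus a dimension-free term that is $O_\varepsilon(\log T)$ for parameters of constant norm. This holds for i.i.d.\ arms from any log-concave distribution, and more generally under diversity, margin and concentration conditions that allow correlated arms. We deduce that a single greedy policy can match any finite list of algorithms at every parameter. For $s$-sparse parameters and $K$ Gaussian arms we determine the minimax regret with its constant: it is $(1+o(1))\gamma_K\sigma\sqrt{2sT\log(d/s)}$, where $\gamma_K$ is the expected maximum of $K$ standard normal variables. A sparsity-agnostic greedy policy attains it up to a factor $1+\varepsilon$.
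\end{abstract}

\section{Introduction}
In a linear contextual bandit, a learner is shown $K$ arms in each round, each described by a feature vector in $\R^d$. It pulls one and receives a noisy linear function of its features \citep{LS20}. In recommendation and clinical applications, $d$ is large and the parameter $\beta$ is believed to be structured, most often sparse. The first algorithms for the sparse problem explore deliberately and need the sparsity to tune their exploration \citep{APS12,BB20}.

The greedy policy always pulls the arm that currently looks best, so it needs no such tuning. \citet{OIZ21} and \citet{AAP22} proved that it has small regret when the features are nearly symmetric about the origin. \citet{Ich24} extended the guarantee to several asymmetric classes of distributions, which they call greedy-applicable. Bounds of this kind are tight at best up to constant or logarithmic factors, and only in the worst case. They leave open the question behind this line of research: \emph{how much does a learner lose by never exploring?} Recently, \citet{SZB26} answered it for an isotropic Gaussian prior and a horizon proportional to $d$, a setting with no sparsity.

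In this paper we answer it for every prior and every horizon. Our first result states that, for a wide class of arm feature distributions, the policy that is greedy for the posterior mean satisfies
\[
\text{Bayes regret of greedy}\ \le\ (1+\varepsilon)\cdot\text{optimal Bayes regret}
+\frac{C\log(eT)}{\varepsilon^{7}}\,\E\min\Big\{\sqrt T,\frac1{\|\beta\|}\Big\},
\]
where $C$ depends on neither $d$, $T$ nor the prior. The last term is of the size of the regret of a problem in constant dimension. The reason for the inequality is that all policies learn at the same speed as uniform sampling, to first order. Thus the optimal regret can be read off from the learning curve of an offline regression problem.

Second, we examine which distributions have this property. Besides diversity and a margin condition, we use a weak concentration condition that all log-concave distributions satisfy. Without the margin condition, for instance for binary features, greedy is within $\tilde O(T^{7/8})$ of optimal in every dimension. Without concentration it is within a constant factor, and a mixture of two Gaussians shows that this factor can exceed one.

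Third, we draw consequences that assume no prior on $\beta$. Any finite list of algorithms is matched, at all parameters simultaneously, by one greedy policy. We also obtain the minimax regret of the sparse problem with Gaussian arms, including its leading constant.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:main} contains the main theorems, Section~\ref{sec:app} their applications, and Section~\ref{sec:disc} a discussion. All proofs are in the appendix.

\section{Related Works}\label{sec:related}
For sparse linear bandits, \citet{OIZ21} gave a sparsity-agnostic bound of $O(s\sqrt{T\log(dT)})$ under relaxed symmetry and balanced covariance. \citet{Ich24} replaced these assumptions by conditions on one independent arm and showed that greedy-applicability survives mixing. They left open the case in which all arms are correlated, as well as the dependence of their constants on $d$. \citet{RZ24} obtained the rate $\sqrt{sT}$ up to logarithmic factors, and \citet{LHO25} obtained polylogarithmic regret under weak assumptions by forced sampling. We know of no earlier determination of the minimax constant.

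In the dense setting, greedy policies were analyzed under covariate diversity \citep{BBK21}, Gaussian perturbations \citep{Kan18} and local anti-concentration \citep{KO24}. \citet{SXZ25} characterized when greedy has sublinear regret for finite reward classes.

Two earlier papers compare greedy with the optimal policy on the same instance. \citet{Rag23} allow any prior and Gaussian-perturbed features. They bound the Bayes regret of batched greedy by about $Y$ times the optimal regret at horizon $T/Y$, where the batch length $Y$ is at least of order $d$. Their model permits widely separated arm means, which our concentration condition generally excludes.

The closest work is \citet{SZB26}. For an isotropic Gaussian prior and $T$ proportional to $d$, they show that learning is asymptotically the same for every policy. They split the regret into an explicit optimal value and a decision loss, and conclude that greedy is optimal up to $O(\sqrt d)$. They also treat growing pools of Gaussian arms. In that setting the phenomenon is theirs, and their error term is smaller than ours. With a Gaussian prior the posterior covariance is a resolvent of the Gram matrix, so random matrix theory applies. For sparse or general priors the posterior has no such form, and we use a different argument.

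Several of our tools are classical. Lemma~\ref{lem:info} is a form of the chain-rule bound for Bayesian prediction \citep{YB99}. Lemma~\ref{lem:flat} is related to the pinning lemmas of \citet{Mon08} and \citet{Eld20}. The telescoping in Lemma~\ref{lem:hybrid} is the performance difference identity \citep{KL02}, and Theorem~\ref{thm:complete} is in the spirit of the complete class theorems of \citet{Wald50}.

\section{Preliminary}\label{sec:prelim}
\subsection{Problem Setup}
Fix $K\ge2$, $\sigma>0$ and a horizon $T$. In round $t$, the learner sees an independent copy $(X_1^t,\dots,X_K^t)$ of a tuple $(X_1,\dots,X_K)$ of possibly dependent vectors in $\R^d$. It selects an arm $a_t$ and observes
\[
y_t=X_{a_t}^{t\top}\beta+\sigma\xi_t,\qquad \xi_t\sim\mathcal N(0,1)\ \text{independent}.
\]
The history $H_t$ includes the policy's internal randomness. The regret of a policy $\pi$ is
\[
R(\pi,\beta)=\sum_{t=1}^T\E\big[\max_kX_k^{t\top}\beta-X_{a_t}^{t\top}\beta\big].
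\]

Let $X$ be the feature of a uniformly random arm, and let $\mu=\E X$. We normalize $\operatorname{Cov}(X)=I_d$ and take $\beta$ in
\[
\Theta=\{\beta:\|\beta\|\le1,\ |\mu^\top\beta|\le1\},
\]
where $\|\cdot\|$ is the Euclidean norm. A \emph{prior} is any probability measure $\rho$ on $\Theta$. Since the prior is arbitrary, every nonsingular covariance reduces to this case by a linear change of variables. In the original coordinates $\|\beta\|^2$ is $\Var(X^\top\beta)$, so $\Theta$ contains all parameters whose mean rewards lie in $[-1,1]$. We write $R(\pi,\rho)=\int R(\pi,\beta)\,d\rho$ and $R^*(\rho)=\inf_\pi R(\pi,\rho)$.

\subsection{The Greedy Policy and the Learning Loss}
Let $\hat\beta_t=\E_\rho[\beta\mid H_t]$. The \emph{greedy policy} $g_\rho$ selects $a_t\in\arg\max_kX_k^{t\top}\hat\beta_{t-1}$, breaking ties by index. Define the convex function $V$ and the \emph{learning loss} $L$ by
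\[
V(v)=\E\max_k(X_k-\mu)^\top v,\qquad
L(\pi,\rho)=\sum_{t=0}^{T-1}\E^\pi_\rho\big[V(\beta)-V(\hat\beta_t)\big].
\]
For the policy $\unif$ that pulls a uniformly random arm, we write $L(\rho)=L(\unif,\rho)$. This quantity involves only Bayesian regression with i.i.d.\ samples.

\begin{lemma}\label{lem:dec}
For every policy and prior,
\[
R(\pi,\rho)=L(\pi,\rho)+\sum_{t=1}^T\E\big[\max_kX_k^{t\top}\hat\beta_{t-1}-X_{a_t}^{t\top}\hat\beta_{t-1}\big].
\]
In particular $R(\pi,\rho)\ge L(\pi,\rho)$, with equality for $g_\rho$.
\end{lemma}
The sum is the price of exploration. Paying it makes sense only if it lowers the learning loss.

\subsection{Diversity and Margin Assumptions}
The first two assumptions are versions of conditions that are usual in this literature.

\begin{assumption}[Diversity]\label{as:div}
There is $\kappa>0$ such that $\E\min_k|(X_k-\mu)^\top v+v_0|\ge\kappa(\|v\|^2+v_0^2)^{1/2}$ for all $v\in\R^d$ and $v_0\in\R$.
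\end{assumption}

For $u\neq0$ let $u^\circ=u/\|u\|$, and let $0^\circ=e_1$. Let $a(u)=\arg\max_kX_k^\top u^\circ$. The expected loss from acting on $u$ when the truth is $v$ is
\[
D(v,u)=\E\big[\max_kX_k^\top v-X_{a(u)}^\top v\big].
\]

\begin{assumption}[Margin]\label{as:mar}
The tuple $(X_1,\dots,X_K)$ has a density, and there is $\Gamma$ such that $\Gamma^{-1}\|u-v\|^2\le D(v,u)\le\Gamma\|u-v\|^2$ for all unit vectors $u,v$.
\end{assumption}

Throughout, $C$ and $c$ denote positive constants that depend only on $K$, $\sigma$ and the constants of the assumptions in force. They never depend on $d$, $T$, the prior or the policy.

\subsection{Posterior Mean Estimator}
To absorb the mean, put $Z_k=(X_k-\mu,1)$, $Z=(X-\mu,1)$ and $\theta=(\beta,\mu^\top\beta)$. Then $Z_k^\top\theta=X_k^\top\beta$, $\E ZZ^\top=I_{d+1}$ and $\|\theta\|^2\le2$. Let $m_t$ and $\Sigma_t$ be the posterior mean and covariance of $\theta$ given $H_t$, and set
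\[
M(\pi,\rho)=\sum_{t=0}^{T-1}\E\tr\Sigma_t,\qquad \lambda=\log(eT).
\]
The next lemma says that one nat of information lowers the cumulative squared error by at most a constant.

\begin{lemma}\label{lem:info}
Suppose Assumption~\ref{as:div} holds, and fix a policy. Let $m_t,m'_t$ be the posterior means computed from priors $\rho,\rho'$, and let $P,P'$ be the corresponding laws of $H_T$. Then
\[
\sum_{t<T}\E_{\rho'}\|m'_t-m_t\|^2\le C\KL(P'\|P)\le C\KL(\rho'\|\rho).
\]
In particular $M(\pi,\rho)\le C\,I(\theta;H_T)$, where $I$ denotes mutual information.
\end{lemma}

The following lemma says that, when $M\gg\lambda$, the posterior uncertainty is typically spread over many directions.

\begin{lemma}\label{lem:flat}
Under Assumption~\ref{as:div}, every policy satisfies $\sum_{t<T}\E\|\Sigma_t\|_F\le C\sqrt{\lambda M(\pi,\rho)}$.
\end{lemma}

\section{Investigation of the Greedy-Optimal Distributions}\label{sec:main}
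\subsection{A Concentration Assumption and the Main Theorems}
For a positive semi-definite matrix $\Sigma$, write $\|x\|_\Sigma=(x^\top\Sigma x)^{1/2}$.

\begin{assumption}[Concentration]\label{as:con}
There is $\Lambda$ such that $\Var f(X)\le\Lambda\|\Sigma\|_F$ for every $\Sigma\succeq0$ and every $f$ with $|f(x)-f(x')|\le\|x-x'\|_\Sigma$.
\end{assumption}
The bound $\Var f(X)\le\tr\Sigma$ always holds. The assumption improves the trace to the Frobenius norm, whereas a Poincar\'e inequality would improve it to the operator norm. It concerns only the law of a random arm, so it does not restrict the dependence between arms.

Let $\omega(\beta)=\min\{\sqrt T,1/\|\beta\|\}$.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:div}--\ref{as:con} hold. Let $\varepsilon\in(0,1]$, let $\rho=\sum_{i=1}^Np_i\rho_i$ be a mixture of priors, and let $\pi,\pi_1,\dots,\pi_N$ be any policies. Then
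\begin{equation}\label{eq:main}
L(\pi,\rho)\le(1+\varepsilon)\sum_{i=1}^Np_iL(\pi_i,\rho_i)+C\varepsilon^{-7}\log(eNT)\,\E_\rho\omega(\beta).
\end{equation}
In particular, for every prior $\rho$ and with $\Delta=C\varepsilon^{-7}\log(eT)\,\E_\rho\omega(\beta)$,
\begin{equation}\label{eq:opt}
R(g_\rho,\rho)\le(1+\varepsilon)R^*(\rho)+\Delta,\qquad |R^*(\rho)-L(\rho)|\le\varepsilon L(\rho)+\Delta .
\end{equation}
\end{theorem}

Thus $R(g_\rho,\rho)$, $R^*(\rho)$ and $L(\rho)$ are asymptotically equal along any sequence of problems, with fixed constants, in which $R^*(\rho)\gg\log(eT)\,\E_\rho\omega$. By Lemma~\ref{lem:dec}, whatever a policy spends on exploration is then added to its regret and, to first order, never recovered. The case $N>1$ says that this remains true if the competitor is told the index $i$, for example the sparsity of $\beta$.

Each of Assumptions~\ref{as:mar} and~\ref{as:con} can be dropped at a price.

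\begin{theorem}\label{thm:drop}
The following hold for every prior $\rho$.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{as:div} and~\ref{as:con}, every policy satisfies $|L(\pi,\rho)-L(\rho)|\le CT^{7/8}\lambda^{1/8}$. Hence $R(g_\rho,\rho)$ and $R^*(\rho)$ are both within $CT^{7/8}\lambda^{1/8}$ of $L(\rho)$.
\item[(b)] Under Assumptions~\ref{as:div} and~\ref{as:mar}, $R(g_\rho,\rho)\le C\big(R^*(\rho)+\lambda\,\E_\rho\omega(\beta)\big)$.
\end{enumerate}
\end{theorem}

\subsection{The Value of One Sample}
The main step is to show that all offered arms have nearly the same value for future learning. Call a convex function $U:\R^{d+1}\to\R$ \emph{$A$-smooth} if $U-A\|\cdot\|^2$ is concave. For a prior $\nu$ and $n\ge0$, let
\[
G_n(\nu)=\sum_{i<n}\E^{\unif}_\nu U(m_i),\qquad W(z)=\E\,G_n(\nu^{Y})-G_n(\nu),
\]
where $Y=z^\top\theta+\sigma\xi$ and $\nu^Y$ is the posterior given $Y$. So $W(z)$ is the total benefit, over $n$ later rounds of uniform sampling, of one observation at $z$.

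\begin{lemma}\label{lem:value}
Let $U$ be convex and $A$-smooth, and let $\Sigma$ be the covariance of $\theta$ under $\nu$. Under Assumption~\ref{as:div}, uniformly in $n$,
\[
0\le W(z)\le CA\|z\|_\Sigma^2,\qquad W(z+h)-W(z)\le CA\big(2\|z\|_\Sigma\|h\|_\Sigma+\|h\|_\Sigma^2\big).
\]
If Assumption~\ref{as:con} also holds, then $\E|W(Z)-\E W(Z)|\le CA\sqrt{\tr\Sigma\,\|\Sigma\|_F}$.
\end{lemma}

We now replace the choices of a policy by uniform choices, one round at a time. Lemma~\ref{lem:value} bounds the effect of each replacement, and Lemma~\ref{lem:flat} shows that the total is of lower order than $M$.

\begin{lemma}\label{lem:hybrid}
Under Assumptions~\ref{as:div} and~\ref{as:con}, for every convex $A$-smooth $U$, policy $\pi$ and prior $\rho$,
\[
\Big|\sum_{t<T}\E^\pi_\rho U(m_t)-\sum_{t<T}\E^{\unif}_\rho U(m_t)\Big|\le CA\,M(\pi,\rho)^{3/4}\lambda^{1/4}.
\]
\end{lemma}
Theorems~\ref{thm:main} and~\ref{thm:drop}(a) follow by applying this to smooth approximations of $V$.

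\subsection{Several Classes of Distributions}
\begin{proposition}\label{prop:class}
In each case below, the constants depend only on $K$ and $B$.
\begin{enumerate}
\item[(a)] Assumption~\ref{as:con} holds if $X$ is log-concave, or satisfies a Poincar\'e inequality with constant $B$, or consists of independent blocks of coordinates whose supports have diameter at most $B$.
\item[(b)] Assumption~\ref{as:div} holds if the arms are i.i.d.\ from a law in (a). It also holds for arbitrarily dependent arms if $X^\top v$ has density at most $B$ for every unit $v$.
\item[(c)] All three assumptions hold if the arms are identically distributed and $(X_1,\dots,X_K)$ is log-concave with covariance $\succeq B^{-1}I_{Kd}$.
\item[(d)] Assumptions~\ref{as:div} and~\ref{as:mar} hold if the arms are i.i.d.\ from a mixture of log-concave laws with weights at least $1/B$ and covariances $\succeq B^{-1}I_d$.
\end{enumerate}
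\end{proposition}

\subsection{Examples}
By (c), Theorem~\ref{thm:main} applies to i.i.d.\ arms that are uniform on $[0,1]^d$, on a simplex or on any convex body, with $C$ depending only on $K$ and $\sigma$. No symmetry is needed, and the arms may also be correlated. By (a) and (b), Theorem~\ref{thm:drop}(a) applies to i.i.d.\ arms with independent binary coordinates. It also applies to independent groups of hierarchical labels with values $(0,0),(1,0),(1,1)$, the motivating example of \citet{Ich24}. By (d), Theorem~\ref{thm:drop}(b) applies to well-conditioned Gaussian mixtures.

The next examples mark the limits of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:sharp}
Let $K=2$ and $\sigma=1$, let the arms be i.i.d., and let $\rho$ be uniform on $\{\pm T^{-1/2}\}^d$. Consider either of the following cases:
\begin{enumerate}
\item[(i)] $d=1$, $X\sim\mathcal N(0,1)$ and $T\to\infty$;
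\item[(ii)] $X\sim\frac12\mathcal N(0,\frac12I_d)+\frac12\mathcal N(0,\frac32I_d)$, $T=\lceil d\log d\rceil$ and $d\to\infty$.
\end{enumerate}
Then eventually $R^*(\rho)\le C\sqrt{dT}$ and $R(g_\rho,\rho)-R^*(\rho)\ge c\sqrt{dT}$, with absolute constants.
\end{proposition}
In (i) all assumptions hold, so for small $\varepsilon$ the worst-case size $\sqrt T\log T$ of $\Delta$ is optimal up to the logarithm. In (ii) Assumptions~\ref{as:div} and~\ref{as:mar} hold and $\Delta=o(\sqrt{dT})$, so Assumption~\ref{as:con} cannot be removed. Unlike greedy-applicability, first-order optimality does not survive mixing.

\section{Application to Several Settings}\label{sec:app}
Let $g'_\rho$ be the policy that pulls arm $1$ in the first round and is greedy for the posterior mean under $\rho$ afterwards. Let $\gamma_K$ be the expected maximum of $K$ independent standard normal variables.

\paragraph{Comparison with arbitrary algorithms}
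Every frequentist guarantee of an exploring algorithm transfers to a greedy policy, with the same leading constant.

\begin{theorem}\label{thm:complete}
Suppose Assumptions~\ref{as:div}--\ref{as:con} hold. For any $\varepsilon\in(0,1]$ and any policies $\pi_1,\dots,\pi_N$, there is a prior $\rho$ such that
\[
R(g'_\rho,\beta)\le(1+\varepsilon)\min_{i\le N}R(\pi_i,\beta)+C\varepsilon^{-7}\log(eNT)\,\omega(\beta)\qquad\text{for all }\beta\in\Theta .
\]
\end{theorem}
The list may contain, for instance, a forced-sampling algorithm tuned to each sparsity level.

\paragraph{Minimax regret in the sparse setting}
Let $\Theta_s=\{\beta:\|\beta\|\le1,\ \|\beta\|_0\le s\}$.

\begin{theorem}\label{thm:sparse}
Let the arms be i.i.d.\ $\mathcal N(0,I_d)$, with $K$ and $\sigma$ fixed. Suppose that $d/s\to\infty$, $s\log(d/s)=o(T)$ and $\log T=o(s\log(d/s))$. Then
\[
\inf_\pi\sup_{\beta\in\Theta_s}R(\pi,\beta)=(1+o(1))\,\gamma_K\,\sigma\sqrt{2sT\log(d/s)} .
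\]
For each fixed $\varepsilon>0$ there is a prior $\rho$, not depending on $s$, for which $\sup_{\beta\in\Theta_s}R(g'_\rho,\beta)$ is at most $1+\varepsilon+o(1)$ times this value.
\end{theorem}
So neither exploration nor knowledge of the sparsity improves the leading constant. The conditions allow $T\ll d$.

\paragraph{Bayes regret in the proportional regime}
Let $P_0$ be a law on $[-1,1]$ with second moment $v>0$; an atom at zero gives a sparse prior. For independent $B\sim P_0$ and $\xi\sim\mathcal N(0,1)$, put $\psi(r)=\E\log\int e^{rxB+\sqrt r\,x\xi-rx^2/2}\,dP_0(x)$ and
\[
q(\alpha)=\operatorname*{arg\,max}_{q\in[0,v]}\ \inf_{r\ge0}\Big\{\psi(r)-\frac{rq}2-\frac\alpha2\log(\sigma^2+v-q)\Big\}.
\]
The maximizer is unique for almost every $\alpha>0$ \citep{Bar19}.

\begin{corollary}\label{cor:replica}
Let the arms be i.i.d.\ $\mathcal N(0,I_d)$, let the coordinates of $\sqrt d\,\beta$ be i.i.d.\ from $P_0$, and let $d\to\infty$ with $T/d\to\tau\in(0,\infty)$. Then $R^*(\rho)/d$ and $R(g_\rho,\rho)/d$ both converge to
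\[
\gamma_K\int_0^\tau\big(\sqrt v-\sqrt{q(\alpha)}\big)\,d\alpha .
\]
\end{corollary}

\section{Discussion and Conclusion}\label{sec:disc}
When the arm features are diverse and concentrated, choosing among $K$ arms does not change the speed of learning to first order, whatever structure the parameter has. Acting greedily is then optimal, and exact results on offline regression become exact results on bandits.

Several questions remain. We do not claim that the exponents $7$ and $7/8$ are optimal; the largest possible gain from exploration lies between $\Omega(\sqrt T)$ and $\tilde O(T^{7/8})$. We treat $K$ as a constant, and Lemma~\ref{lem:value} uses Gaussian noise. Finally, our results are statistical. Posterior means can be hard to compute, and the priors in Theorems~\ref{thm:complete} and~\ref{thm:sparse} come from an existence argument. We have not shown that a Lasso-based or other polynomial-time greedy policy attains the constant in Theorem~\ref{thm:sparse}.

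\appendix
\section{Proofs of the lemmas in Section~\ref{sec:prelim}}
Let $z=Z^{t+1}_{a_{t+1}}$ be the vector selected in round $t+1$. Given $H_t$, it is independent of $\theta$. For every function $\varphi\ge0$,
\begin{equation}\label{eq:dom}
\E[\varphi(z)\mid H_t]\le\sum_k\E\varphi(Z_k)=K\,\E\varphi(Z).
\end{equation}
Let $v\in\R^{d+1}$ and $S\succeq0$ be $H_t$-measurable with $\tr S\le4$. Cauchy--Schwarz, Assumption~\ref{as:div} and \eqref{eq:dom} give
\begin{equation}\label{eq:avg}
\E\Big[\frac{(z^\top v)^2}{2\sigma^2+z^\top Sz}\Bigm| H_t\Big]\ge\frac{\E[|z^\top v|\mid H_t]^2}{2\sigma^2+K\tr S}\ge c_0\|v\|^2,\qquad c_0=\frac{\kappa^2}{2\sigma^2+4K}.
\end{equation}
Also $\E\max_k|(X_k-\mu)^\top v|\le\sqrt K\|v\|$ for $v\in\R^d$. Hence $V$ is $\sqrt K$-Lipschitz, and the expected regret of one round is at most $2\sqrt K\|\beta\|$.

\subsection{Proof of Lemma~\ref{lem:dec}}
Given $H_{t-1}$, the features and the arm of round $t$ are independent of $\beta$. Hence $\E X_{a_t}^{t\top}\beta=\E X_{a_t}^{t\top}\hat\beta_{t-1}$. Since $\E\hat\beta_{t-1}=\E\beta$, we also have
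\[
\E\max_kX_k^{t\top}\beta-\E\max_kX_k^{t\top}\hat\beta_{t-1}=\E[V(\beta)-V(\hat\beta_{t-1})].
\]
Summing over $t$ proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:info}}
Let $p,p'$ be the predictive densities of $y_{t+1}$ given $H_t$ and $z$ under the two priors. Let $S$ be the sum of the two posterior second-moment matrices of $\theta$, so $\tr S\le4$. By Cauchy--Schwarz and the bound $\int(\sqrt{p'}-\sqrt p)^2\le\KL(p'\|p)$,
\[
\big(z^\top(m'_t-m_t)\big)^2=\Big(\int y(p'-p)\Big)^2\le\KL(p'\|p)\cdot2\int y^2(p+p')=2\KL(p'\|p)\,(2\sigma^2+z^\top Sz).
\]
By \eqref{eq:avg}, $\E[\KL(p'\|p)\mid H_t]\ge\frac{c_0}2\|m'_t-m_t\|^2$. Given $H_t$, the next features and arm have the same law under $P$ and $P'$. The chain rule therefore gives $\KL(P'\|P)=\sum_{t<T}\E_{\rho'}\KL(p'\|p)$, which proves the first inequality. The second is data processing. For the last claim, take $\rho'=\delta_\beta$ in the first inequality and average over $\beta\sim\rho$. \qed

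\subsection{Proof of Lemma~\ref{lem:flat}}
Put $e_t=\E\tr\Sigma_t$, so that $e_t-e_{t+1}=\E\|m_{t+1}-m_t\|^2$. Given $H_t$ and $z$, the covariance of $m_{t+1}$ with $y_{t+1}$ is $\Sigma_tz$, and the variance of $y_{t+1}$ is $\sigma^2+z^\top\Sigma_tz$. Apply Cauchy--Schwarz, and then \eqref{eq:avg} to each row of $\Sigma_t$:
\[
e_t-e_{t+1}\ge\E\frac{\|\Sigma_tz\|^2}{\sigma^2+z^\top\Sigma_tz}\ge c_0\E\|\Sigma_t\|_F^2 .
\]
Summation by parts gives $c_0\sum_{t<T}(t+1)\E\|\Sigma_t\|_F^2\le\sum_{t<T}e_t=M(\pi,\rho)$. Since $\sum_{t<T}(t+1)^{-1}\le\lambda$, another application of Cauchy--Schwarz finishes the proof. \qed

\section{Proofs of the results in Section~\ref{sec:main}}
\subsection{Proof of Lemma~\ref{lem:value}}
\emph{The value of side information.} Let $S$ be any observation that is conditionally independent of the uniform samples given $\theta$. Put $m_i^S=\E[\theta\mid S,H_i]$, so that $\E[m_i^S\mid H_i]=m_i$. Jensen's inequality for $U$ and for $U-A\|\cdot\|^2$ gives
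\[
0\le\E U(m_i^S)-\E U(m_i)\le A\,\E\|m_i^S-m_i\|^2 .
\]
Sum over $i<n$, apply Lemma~\ref{lem:info} to the priors $\nu^S$ and $\nu$, and use $\E\KL(\nu^S\|\nu)=I(\theta;S)$. With $C_1$ the constant of Lemma~\ref{lem:info}, this yields
\begin{equation}\label{eq:side}
0\le\E G_n(\nu^S)-G_n(\nu)\le C_1A\,I(\theta;S).
\end{equation}
Put $a=C_1A/(2\sigma^2)$. Since $I(\theta;z^\top\theta+\sigma\xi)\le\|z\|_\Sigma^2/(2\sigma^2)$, we get $0\le W(z)\le a\|z\|_\Sigma^2$.

\emph{Moving the observation.} Fix $\eta>0$ and take three observations with independent noises,
\[
Y_1=z^\top\theta+\sigma\xi_1,\qquad Y_2=\sqrt\eta\,z^\top\theta+\sigma\xi_2,\qquad Y_3=\sqrt{1+1/\eta}\;h^\top\theta+\sigma\xi_3 .
\]
The combination $(Y_1+\sqrt\eta\,Y_2)/(1+\eta)+Y_3/\sqrt{1+1/\eta}$ equals $(z+h)^\top\theta$ plus Gaussian noise of variance
\[
\frac{\sigma^2}{1+\eta}+\frac{\sigma^2\eta}{1+\eta}=\sigma^2 .
\]
So an observation at $z+h$ is a function of the triple. By convexity of $U$, we get $G_n(\nu)+W(z+h)\le\E G_n(\nu^{Y_1,Y_2,Y_3})$. Apply \eqref{eq:side} to the prior $\nu^{Y_1}$ with $S=(Y_2,Y_3)$. The three observations are conditionally independent given $\theta$, so $I(\theta;Y_2,Y_3\mid Y_1)\le I(\theta;Y_2)+I(\theta;Y_3)$. Therefore
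\[
W(z+h)-W(z)\le a\big(\eta\|z\|_\Sigma^2+(1+1/\eta)\|h\|_\Sigma^2\big).
\]
The infimum over $\eta$ is $a(2\|z\|_\Sigma\|h\|_\Sigma+\|h\|_\Sigma^2)$.

\emph{Concentration.} Let $g(z)=\|z\|_\Sigma$ and $f=W/g$, with $f=0$ where $g=0$. Then $W=fg$ and $0\le f\le ag$. Suppose $g(z)\ge g(z')$ and $g(z)>0$, and put $\delta=\|z-z'\|_\Sigma\le2g(z)$. The previous bound gives $|W(z)-W(z')|\le4a\delta g(z)$. Hence
\[
|f(z)-f(z')|\le\frac{|W(z)-W(z')|}{g(z)}+f(z')\,\frac{g(z)-g(z')}{g(z)}\le5a\delta .
\]
The last coordinate of $Z$ is constant, so Assumption~\ref{as:con} applies with the upper left $d\times d$ block of $\Sigma$. It gives $\Var g(Z)\le\Lambda\|\Sigma\|_F$ and $\Var f(Z)\le25a^2\Lambda\|\Sigma\|_F$. Moreover $\E g(Z)^2=\tr\Sigma$. For an independent copy $Z'$ of $Z$, Cauchy--Schwarz now gives
\begin{align*}
\E|W(Z)-\E W(Z)|&\le\E\big[|f(Z)-f(Z')|\,g(Z)\big]+a\,\E\big[g(Z')\,|g(Z)-g(Z')|\big]\\
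&\le6a\sqrt{2\Lambda\tr\Sigma\,\|\Sigma\|_F},
\end{align*}
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:hybrid}}
Let $\nu_t$ be the posterior after $t$ rounds of $\pi$, and define
\[
F_t=\E^\pi_\rho\Big[\sum_{i<t}U(m_i)+G_{T-t}(\nu_t)\Big].
\]
The two sums in the lemma are $F_T$ and $F_0$. Let $W_t$ be the function $W$ for $\nu=\nu_t$ and $n=T-t-1$. Conditioning on the first uniform sample gives
\[
G_{T-t}(\nu_t)=U(m_t)+G_{T-t-1}(\nu_t)+\E_ZW_t(Z).
\]
On the other hand, $\E[G_{T-t-1}(\nu_{t+1})\mid H_t]=G_{T-t-1}(\nu_t)+\E[W_t(z)\mid H_t]$. Hence
\begin{equation}\label{eq:step}
F_{t+1}-F_t=\E\big[W_t(z)-\E_ZW_t(Z)\big].
\end{equation}
Apply \eqref{eq:dom} to $\varphi=|W_t-\E_ZW_t(Z)|$, and then Lemma~\ref{lem:value}, Cauchy--Schwarz and Lemma~\ref{lem:flat}. With $M=M(\pi,\rho)$, we obtain
\[
|F_T-F_0|\le CA\sum_{t<T}\E\sqrt{\tr\Sigma_t\,\|\Sigma_t\|_F}\le CA\Big(M\sum_{t<T}\E\|\Sigma_t\|_F\Big)^{1/2}\le CAM^{3/4}\lambda^{1/4},
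\]
which is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
We may assume $\varepsilon\le1/4$ and prove \eqref{eq:main} with $1+C\varepsilon$ in place of $1+\varepsilon$, since $\varepsilon$ can then be rescaled. The inequalities \eqref{eq:opt} follow from the case $N=1$ and Lemma~\ref{lem:dec}.

\paragraph{Step 1: consequences of the margin assumption.}
Let $\zeta(u)=\E[X_{a(u)}-\mu]$. Then $D(v,u)=V(v)-\zeta(u)^\top v\ge0$ and $D(u,u)=0$. So, for fixed $u$ and a random $\beta$ with mean $v$,
\begin{equation}\label{eq:breg}
\E D(\beta,u)=\E V(\beta)-V(v)+D(v,u).
\end{equation}
We have $D(v,u)=\|v\|D(v^\circ,u^\circ)$. Also $\|v\|\,\|v^\circ-u^\circ\|$ lies between $\operatorname{dist}(v,\R u^\circ)$ and $2\min\{\|v\|,\|v-u\|\}$. Assumption~\ref{as:mar} therefore gives, for $v\ne0$,
\begin{equation}\label{eq:D}
\frac{\operatorname{dist}(v,\R u^\circ)^2}{\Gamma\|v\|}\le D(v,u)\le4\Gamma\min\Big\{\|v\|,\frac{\|v-u\|^2}{\|v\|}\Big\}.
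\end{equation}
For a unit vector $v$, we have $V(v)+V(-v)=D(v,-v)\ge4/\Gamma$. The sum $\sum_k(X_k-\mu)^\top v$ has mean zero and is at most its smallest term plus $K-1$ times its largest term. Hence $V(-v)\le(K-1)V(v)$. With $c_1=4/(K\Gamma)$, it follows that
\begin{equation}\label{eq:V}
c_1\|v\|\le V(v)\le\sqrt K\|v\|\qquad\text{for all }v .
\end{equation}

For $r>0$, define $U_r=V$ where $V\ge r$, and $U_r=(V^2+r^2)/(2r)$ where $V<r$. This is a convex nondecreasing function of $V\ge0$, so it is convex. It satisfies
\begin{equation}\label{eq:huber}
0\le U_r-V\le\tfrac r2\,\mathbf 1\{V<r\}.
\end{equation}
We claim that $U_r$ is $(C/r)$-smooth. Since $\|u\|\|v\|\|u^\circ-v^\circ\|^2\le\|u-v\|^2$, we have $V(u)D(v,u)\le\sqrt K\,\Gamma\|u-v\|^2$. Hence
\[
V(v)^2-V(u)^2-2V(u)\zeta(u)^\top(v-u)=(V(v)-V(u))^2+2V(u)D(v,u)\le C\|u-v\|^2 .
\]
Now $U_r$ is a concave function of $V^2$ with derivative in $[0,1/(2r)]$. So for each $u$ there is a vector $w$ with $U_r(v)\le U_r(u)+w^\top(v-u)+(C/r)\|v-u\|^2$ for all $v$. Thus $U_r-(C/r)\|\cdot\|^2$ is an infimum of affine functions, which proves the claim. We regard $U_r$ as a function on $\R^{d+1}$ that ignores the last coordinate.

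\paragraph{Step 2: priors on a shell.}
Let $\nu$ be a prior supported on $b\le\|\beta\|\le2b$. We omit $\nu$ from the notation and show that any two policies satisfy
\begin{equation}\label{eq:shell}
L(\pi)\le(1+C\varepsilon)L(\pi')+C\varepsilon^{-7}\lambda/b .
\end{equation}
Put $\ell_t=\E[V(\beta)\mid H_t]-V(\hat\beta_t)$, which equals $\E[D(\beta,\hat\beta_t)\mid H_t]$ by \eqref{eq:breg}. Removing the direction $\hat\beta_t^\circ$ and the last coordinate of $\theta$ lowers the trace of $\Sigma_t$ by at most $2\|\Sigma_t\|_F$. So \eqref{eq:D} gives
\[
\frac{\tr\Sigma_t-2\|\Sigma_t\|_F}{2\Gamma b}\le\ell_t\le\frac{4\Gamma\tr\Sigma_t}b .
\]
Summing and using Lemma~\ref{lem:flat}, we find $M(\pi)\le2\Gamma bL(\pi)+C\sqrt{\lambda M(\pi)}$. Therefore
\begin{equation}\label{eq:ML}
M(\pi)\le C(bL(\pi)+\lambda),\qquad L(\pi)\le4\Gamma M(\pi)/b .
\end{equation}

Take $r=\varepsilon c_1b/2$. By \eqref{eq:V},
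\begin{equation}\label{eq:small}
V(\hat\beta_t)<r\quad\Longrightarrow\quad\ell_t\ge c_1b-r\ge r/\varepsilon .
\end{equation}
Let $L_r(\pi)=\sum_{t<T}\E^\pi[V(\beta)-U_r(\hat\beta_t)]$. By \eqref{eq:huber} and \eqref{eq:small}, $(1-\varepsilon/2)L(\pi)\le L_r(\pi)\le L(\pi)$. By Lemma~\ref{lem:hybrid}, \eqref{eq:ML} and Young's inequality,
\[
|L_r(\pi)-L_r(\unif)|\le\frac C\varepsilon\Big(L(\pi)+\frac\lambda b\Big)^{3/4}\Big(\frac\lambda b\Big)^{1/4}\le\varepsilon L(\pi)+C\varepsilon^{-7}\frac\lambda b .
\]
The same holds for $\pi'$. Hence $(1-3\varepsilon/2)L(\pi)\le(1+\varepsilon)L(\pi')+C\varepsilon^{-7}\lambda/b$, which gives \eqref{eq:shell}.

\paragraph{Step 3: general priors.}
Split each $\rho_i$ into its restrictions to the ball $\|\beta\|<T^{-1/2}$ and to the shells $b\le\|\beta\|<2b$ with $b=T^{-1/2},2T^{-1/2},\dots$. This writes $\rho=\sum_jw_j\nu_j$ with $n\le N(2+\log_2T)$ pieces of positive weight. Piece $j$ comes from some $\rho_{i(j)}$. Let $\hat\beta_t$ and $\hat\beta_t^j$ be the posterior means computed from $\rho$ and $\nu_j$. By \eqref{eq:breg},
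\begin{equation}\label{eq:split}
L(\pi,\rho)=\sum_jw_jE_j,\qquad E_j:=\sum_{t<T}\E^\pi_{\nu_j}D(\beta,\hat\beta_t)=L(\pi,\nu_j)+\sum_{t<T}\E^\pi_{\nu_j}D(\hat\beta^j_t,\hat\beta_t).
\end{equation}
For a piece in the ball, \eqref{eq:D} gives $E_j\le4\Gamma\sqrt T=4\Gamma\E_{\nu_j}\omega$.

Consider a piece in the shell with inner radius $b_j$, and define $r$ and $\ell_t$ as in Step 2 for $\nu_j$. If $V(\hat\beta_t^j)<r$, then \eqref{eq:D}, \eqref{eq:V} and \eqref{eq:small} give $D(\hat\beta_t^j,\hat\beta_t)\le Cr\le C\varepsilon\ell_t$. Otherwise $\|\hat\beta^j_t\|\ge r/\sqrt K$, and \eqref{eq:D} gives $D(\hat\beta_t^j,\hat\beta_t)\le C\|\hat\beta_t^j-\hat\beta_t\|^2/r$. Since $\KL(\nu_j\|\rho)\le\log(1/w_j)$, Lemma~\ref{lem:info} and then \eqref{eq:shell} yield
\[
E_j\le(1+C\varepsilon)L(\pi,\nu_j)+\frac{C\log(1/w_j)}{\varepsilon b_j}\le(1+C\varepsilon)L(\pi_{i(j)},\nu_j)+\frac{C(\lambda+\log(1/w_j))}{\varepsilon^7b_j}.
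\]
We sum these bounds with weights $w_j$, using three facts. First, $1/b_j\le2\E_{\nu_j}\omega$. Second, $w_j\log(1/w_j)\le w_j\log(nT)+1/(nT)$, and $\sum_j1/(nTb_j)\le1\le\E_\rho\omega$. Third, \eqref{eq:split} applied to $(\pi_i,\rho_i)$, together with $D\ge0$, gives $\sum_{j:i(j)=i}w_jL(\pi_i,\nu_j)\le p_iL(\pi_i,\rho_i)$. As $\log(nT)\le C\log(eNT)$, this proves \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:drop}}
(a) The Moreau envelope $U(v)=\min_u\{V(u)+\|u-v\|^2/(2r)\}$ is convex and $1/(2r)$-smooth, and $0\le V-U\le Kr/2$. Since $M\le2T$, Lemma~\ref{lem:hybrid} gives
\[
|L(\pi,\rho)-L(\rho)|\le KrT/2+CT^{3/4}\lambda^{1/4}/r .
\]
Take $r=(\lambda/T)^{1/8}$. The second claim follows from Lemma~\ref{lem:dec}.

(b) We first show that $M(\pi,\nu)\le CM(\pi',\nu)$ for any prior $\nu$ and any two policies. Give every arm its own noisy reward, and shuffle the arms uniformly in each round. This produces $K$ streams of data, each distributed as under $\unif$. The history of $\pi$ is a function of these streams, the shuffles and independent randomness. Given the features and shuffles, the $K$ reward streams are conditionally independent given $\theta$, so their information about $\theta$ is subadditive. By Lemma~\ref{lem:info} and the chain rule,
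\[
M(\pi,\nu)\le C\,I(\theta;H_T^\pi)\le CK\,I(\theta;H_T^{\unif})\le CK\,M(\unif,\nu)/(2\sigma^2).
\]
Next, sum \eqref{eq:step} for $\pi'$ and $U=\|\cdot\|^2$. The first bound of Lemma~\ref{lem:value} and \eqref{eq:dom} give $M(\unif,\nu)-M(\pi',\nu)\le\sum_t\E W_t(z)\le CM(\pi',\nu)$. This proves the comparison.

On a shell, the comparison and \eqref{eq:ML} give $L(\pi)\le C(L(\pi')+\lambda/b)$. Use this in place of \eqref{eq:shell} in Step 3, with $N=1$ and $\varepsilon=1/4$. Neither \eqref{eq:ML} nor the rest of Step 3 uses Assumption~\ref{as:con}. We obtain $L(\pi,\rho)\le C(L(\pi',\rho)+\lambda\E_\rho\omega)$, and Lemma~\ref{lem:dec} finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:class}}
(a) Write $f(x)=\tilde f(\Sigma^{1/2}x)$ with $\tilde f$ $1$-Lipschitz. By Theorem 12 of \citet{LV24} and Cheeger's inequality, a log-concave law with covariance $\Sigma$ has Poincar\'e constant at most $C\|\Sigma\|_F$, with $C$ absolute. Applying this to $\Sigma^{1/2}X$ settles the first case. In the second case, $\Var f(X)\le B\|\Sigma\|_{\rm op}\le B\|\Sigma\|_F$.

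In the third case, let $g(y)=\min_u\{\tilde f(u)+\|u-y\|^2/(2r)\}$, so that $|g-\tilde f|\le r/2$. If $u$ attains the minimum at $y$, then $w=(y-u)/r$ has norm at most $2$, and $g(y+h)\le g(y)+w^\top h+\|h\|^2/(2r)$ for all $h$. Resampling block $i$ therefore increases $g(\Sigma^{1/2}X)$ by at most
\[
B\|(\Sigma^{1/2}w)_i\|+B^2\|\Sigma_{ii}\|_F/(2r),
\]
where the subscripts denote blocks. The Efron--Stein inequality bounds the variance by the expected sum of the squared positive parts of these increases. Hence
\[
\Var g(\Sigma^{1/2}X)\le8B^2\|\Sigma\|_{\rm op}+B^4\|\Sigma\|_F^2/(2r^2).
\]
Taking $r^2=B^2\|\Sigma\|_F$ gives $\Var f(X)\le CB^2\|\Sigma\|_F$.

(b) Let $\|v\|^2+v_0^2=1$ and $Y=(X-\mu)^\top v+v_0$, so $\E Y^2=1$. For the laws in (a), $\E Y^4\le C$. This follows respectively from the comparison of log-concave moments, the Poincar\'e inequality for $Y^2$, and expanding the fourth power. By Paley--Zygmund, $P(|Y|\ge1/2)\ge c$, so independent arms satisfy Assumption~\ref{as:div} with $\kappa=c^K/2$.

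For the second claim, if $\|v\|^2\le1/(32K)$, Chebyshev's inequality gives $P(|Y|\le1/4)\le16\|v\|^2\le1/(2K)$. Otherwise $P(|Y|\le\delta)\le2\delta B\sqrt{32K}$. In both cases $P(|Y|\le\delta)\le1/(2K)$ for some $\delta=\delta(K,B)>0$. A union bound over the arms gives $\kappa=\delta/2$.

(c) We use the following standard fact \citep{LV07,KS16}. An isotropic log-concave density on $\R^n$ is at most $C_ne^{-c_n\|x\|}$ everywhere, and at least $c_n$ on the ball of radius $c_n$ about the origin. With (a) and (b), it gives Assumptions~\ref{as:con} and~\ref{as:div}.

For Assumption~\ref{as:mar}, let the unit vectors $u,v$ form an angle $\alpha\in(0,\pi]$, and write $v=u\cos\alpha+u_\perp\sin\alpha$. Put $p_k=(X_k-\mu)^\top u$ and $q_k=(X_k-\mu)^\top u_\perp$. (If $d=1$, then $\alpha=\pi$ and the $q_k$ are omitted.) The vector $(p,q)\in\R^{2K}$ is centered and log-concave, with covariance between $B^{-1}I$ and $KI$. So its density is at most $Ce^{-c\|\cdot\|}$, and at least $c$ on a cube $[-\delta,\delta]^{2K}$ with $\delta=\delta(K,B)$.

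If $u$ prefers arm $k$ to arm $j$ while $v$ prefers $j$ to $k$, then $h=(p_j-p_k,q_j-q_k)$ lies in a wedge of angle $\alpha$, and the loss is at most $\alpha\|h\|$. Integrating over the wedge and summing over pairs gives $D(v,u)\le C\alpha^2$.

For the lower bound, restrict to points of the cube at which $p_1$ is the largest $p_k$ and $q_2-q_1\ge\delta$. If $\alpha\le\pi/2$, require also $p_1-p_2\le(\delta/2)\sin\alpha$. This event has probability at least $c\sin\alpha$, and on it the loss is at least $(\delta/2)\sin\alpha$. If $\alpha>\pi/2$, require instead $p_1-p_2\ge\delta$. This event has probability at least $c$, and on it the loss is at least $\delta$. Thus $D(v,u)\ge c\alpha^2$. Finally, $2\alpha/\pi\le\|u-v\|\le\alpha$.

(d) Since $\operatorname{Cov}(X)=I$, each component has covariance $\preceq BI$ and mean within $\sqrt B$ of $\mu$. So the upper bounds on densities used in (c) remain valid. They give Assumption~\ref{as:div} and the upper bound on $D$. For the lower bound, restrict to the event that all arms come from the first component, which has probability at least $B^{-K}$. The loss depends only on differences of arms, so the argument of (c) applies after centering. \qed

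\subsection{Proof of Proposition~\ref{prop:sharp}}
By rotation invariance, $V(v)=\gamma\|v\|$ with $\gamma>0$ independent of $d$. Hence $R^*(\rho)\le R(\unif,\rho)=\gamma\sqrt{dT}$. For $\eta\in[0,1)$, let $\pi_\eta$ pull the arm of larger norm in the first $\lfloor\eta T\rfloor$ rounds and act greedily afterwards. Then $\pi_0=g_\rho$. In the initial rounds the expected reward is zero. The selected vector has second moment $(1+c_2+o(1))I$, where $c_2=2/\pi$ in (i) and $c_2=1/4$ in (ii).

In a greedy round with $\hat\beta\ne0$, the selected vector $x$ has density $2F(x^\top\hat\beta^\circ)$ relative to the law of $X$. Here $F$ is the distribution function of a one-dimensional marginal, and $F(w)+F(-w)=1$. If $\hat\beta=0$, then $x$ has the law of $X$. Multiply each pair $(x,y)$ by an independent random sign. This does not change the posterior. After it, the vectors of the greedy rounds are i.i.d.\ copies of $X$, independent of $\beta$ and of the signed noises.

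Fix $u\in(\eta,1)$ and $t=\lfloor uT\rfloor$, and let $A_t$ be the sum of $xx^\top$ over the first $t$ rounds. Since $T/d\to\infty$, covariance estimation for sub-Gaussian vectors \citep[Theorem 4.7.1]{Ver18} gives $\|A_t/T-(u+c_2\eta)I\|_{\rm op}\to0$ in probability. Given the design, the data are equivalent to a Gaussian observation of $\sqrt T\beta\in\{\pm1\}^d$ with precision matrix $A_t/T$. A smaller precision matrix can be simulated by adding noise, so $\E\|\hat\beta_t\|$ is monotone in this matrix by Jensen's inequality. Comparing with multiples of the identity, we obtain $\sqrt{T/d}\;\E\|\hat\beta_t\|\to\phi(u+c_2\eta)$, where
\[
\phi(w)=\E|\tanh(w+\sqrt w\,\xi)|\ \text{ in (i)},\qquad\phi(w)=\big(\E\tanh^2(w+\sqrt w\,\xi)\big)^{1/2}\ \text{ in (ii)}.
\]
The function $\phi$ is continuous, and $\phi(0)=0<\phi(1)$. By dominated convergence, the expected total reward of $\pi_\eta$, divided by $\gamma\sqrt{dT}$, tends to $\int_{(1+c_2)\eta}^{1+c_2\eta}\phi(w)\,dw$. The derivative of this limit at $\eta=0$ is $c_2\phi(1)>0$. So a small fixed $\eta$ improves on $g_\rho$ by $c\sqrt{dT}$. \qed

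\section{Proofs of the results in Section~\ref{sec:app}}
\begin{lemma}\label{lem:fan}
Suppose the arms have a joint density. Let $\Theta'\subset\Theta\setminus\{0\}$ be nonempty and compact, and let $B:\Theta'\to\R$ be bounded and measurable. Suppose $L(\pi,\rho)\le\int B\,d\rho$ for all policies $\pi$ and all priors $\rho$ on $\Theta'$. Then some prior $\rho$ satisfies $R(g'_\rho,\beta)\le B(\beta)+2\sqrt K$ for all $\beta\in\Theta'$.
\end{lemma}
\begin{proof}
We use the inequality of \citet{Fan72}. Let $\mathcal P$ be a compact convex set in a Hausdorff topological vector space. Suppose $F(\rho,\rho')$ is lower semicontinuous in $\rho$, concave in $\rho'$, and satisfies $F(\rho,\rho)\le0$ on $\mathcal P$. Then some $\rho$ has $F(\rho,\rho')\le0$ for all $\rho'$.

Take for $\mathcal P$ the priors on $\Theta'$ with the weak topology, and put $F(\rho,\rho')=R(g'_\rho,\rho')-\int B\,d\rho'-2\sqrt K$. This is affine in $\rho'$. By Lemma~\ref{lem:dec}, $R(g'_\rho,\rho)\le L(g'_\rho,\rho)+2\sqrt K$, so $F(\rho,\rho)\le0$. It remains to prove continuity in $\rho$, after which we take $\rho'=\delta_\beta$.

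Fix $\rho$ and the true parameter. We claim that $\hat\beta_t\ne0$ almost surely for $t\ge1$. This is clear if $\rho$ is a point mass. Otherwise, the vectors $x$ for which $x^\top\beta$ is $\rho$-almost surely constant form a proper subspace, which almost surely contains no arm. If any other $x$ is selected in round $t$, then $x^\top\hat\beta_t$ is strictly increasing in $y_t$, because its derivative is a positive posterior variance divided by $\sigma^2$. So it vanishes for at most one value of $y_t$, which proves the claim. Hence the greedy arm is almost surely unique in every round $t\ge2$.

For a fixed history, the posterior mean is continuous in $\rho$, since the likelihood is positive and continuous on $\Theta'$. Let $\rho_n\to\rho$, and run all policies on the same features and noises. By induction on $t$, almost surely $g'_{\rho_n}$ and $g'_\rho$ pull the same $T$ arms for all large $n$. Dominated convergence gives the continuity of $F$.
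\end{proof}

\subsection{Proof of Theorem~\ref{thm:complete}}
If $\|\beta\|<T^{-1/2}$, every policy has regret at most $2\sqrt{KT}=2\sqrt K\,\omega(\beta)$. Let $\Theta'$ be the rest of $\Theta$, which we may assume nonempty. Let $B(\beta)$ be the right-hand side of the theorem with the constant of Theorem~\ref{thm:main}. Given a prior $\rho$ on $\Theta'$, split it according to the first index $i$ that minimizes $R(\pi_i,\beta)$. Since $L(\pi_i,\rho_i)\le R(\pi_i,\rho_i)$, inequality \eqref{eq:main} gives $L(\pi,\rho)\le\int B\,d\rho$ for every $\pi$. Apply Lemma~\ref{lem:fan}, and absorb $2\sqrt K$ using $\omega\ge1$. \qed

\subsection{Proof of Theorem~\ref{thm:sparse}}
Here $V(v)=\gamma_K\|v\|$, and all assumptions hold by Proposition~\ref{prop:class}(c). Put
\[
\mathcal E=s\log(d/s),\qquad b_*=\sigma\sqrt{2\mathcal E/T}\to0,\qquad R_0=\gamma_Kb_*T .
\]
Thus $R_0$ is the claimed value. We have $\mathcal E/b_*\le CR_0$, and hence
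\begin{equation}\label{eq:negl}
\log(eT)/b_*=o(R_0).
\end{equation}

\paragraph{Lower bound.}
We use the block prior familiar from sparse regression \citep{SC16}. Fix $\delta\in(0,1)$, and let $b=(1-\delta)b_*$, $a=b/\sqrt s$ and $n=\lfloor d/s\rfloor$. Take $s$ disjoint blocks of $n$ coordinates. Under $\rho$, independently in each block, one uniformly random coordinate equals $a$. All other coordinates vanish, so $\|\beta\|=b$.

Run $\unif$ for $T$ rounds, and reveal all blocks but one. The remaining data are $y=ax_J+\sigma\xi\in\R^T$, where $J$ is uniform on $[n]$ and $x_1,\dots,x_n,\xi$ are independent standard Gaussian vectors. Let $p_j$ be the posterior probability that $J=j$, and let $\hat J$ maximize it. Let $\mathcal L_j$ be the likelihood ratio of $J=j$ against the pure noise model $y=\sigma\xi$, whose expectation we denote by $\E_0$. Then
\[
P(\hat J=J,\ \mathcal L_J\le n^{1-\delta})=\frac1n\sum_j\E_0\big[\mathcal L_j\mathbf 1\{\hat J=j,\ \mathcal L_j\le n^{1-\delta}\}\big]\le n^{-\delta}.
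\]
Moreover $\log\mathcal L_J=a^2\|x_J\|^2/(2\sigma^2)+ax_J^\top\xi/\sigma$. Divided by $\log n$, this tends to $(1-\delta)^2<1-\delta$ in probability. So $\E\sum_jp_j^2\le\E\max_jp_j=P(\hat J=J)\to0$.

By Jensen's inequality in each block, $\E\|\hat\beta_t\|^2\le sa^2\,\E\sum_jp_j^2=o(b^2)$ uniformly in $t\le T$. Therefore $L(\rho)=(1-o(1))\gamma_KbT$. By \eqref{eq:opt} and \eqref{eq:negl}, $R^*(\rho)\ge((1-\varepsilon)(1-\delta)-o(1))R_0$ for every fixed $\varepsilon$. The minimax regret is at least $R^*(\rho)$, and $\varepsilon,\delta$ are arbitrary.

\paragraph{Upper bound.}
Let $\nu$ be a prior on $\Theta_s$ with $\|\beta\|\le b$, where $b\ge b_*$, and run $\unif$. Round $\beta$ to a point $\tilde\beta$ of a net of mesh $\eta=\sigma\sqrt{s/T}$ and size at most $\binom ds(1+2b/\eta)^s$. Since $I(\beta;H_T\mid\tilde\beta)\le T\eta^2/(2\sigma^2)=s/2$,
\begin{equation}\label{eq:net}
I(\beta;H_T)\le s\log\frac{ed}s+s\log\Big(1+\frac{3b}{b_*}\sqrt{\log\frac ds}\Big)+\frac s2\le(1+o(1))\mathcal E+s\log\frac b{b_*},
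\end{equation}
where the $o(1)$ is uniform in $\nu$ and $b$.

Suppose first that $\nu$ is supported on $b\le\|\beta\|\le2b$ with $b\ge b_*$. By \eqref{eq:ML}, Lemma~\ref{lem:info} and \eqref{eq:net},
\[
L(\nu)\le C\,I(\beta;H_T)/b\le CR_0\,\frac{1+\log(b/b_*)}{b/b_*}.
\]
Fix a constant $A\ge1$ such that this is at most $R_0$ whenever $b\ge Ab_*$.

Suppose next that $\nu$ is supported on $\|\beta\|\le Ab_*$. For a centered real variable $Y$ with all moments finite, put $Y_u=\sqrt u\,Y+\xi$. The first two derivatives of $u\mapsto I(Y;Y_u)$ are $\frac12\E\Var(Y\mid Y_u)$ and $-\frac12\E[\Var(Y\mid Y_u)^2]\ge-\frac12\E Y^4$ \citep{Guo11}. Hence
\[
I(Y;Y+\sigma\xi)\ge\frac{\E Y^2}{2\sigma^2}-\frac{\E Y^4}{4\sigma^4}.
\]
Apply this to $Y=x^\top(\beta-\hat\beta_t)$ given $H_t$ and the next selected vector $x$. After averaging over $x\sim\mathcal N(0,I_d)$, the second moment is $\tr\Sigma_t$, and the fourth is at most $3(2Ab_*)^2\tr\Sigma_t$. The chain rule gives $I(\beta;H_T)\ge(1-o(1))M(\unif,\nu)/(2\sigma^2)$. With \eqref{eq:net}, we obtain
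\[
L(\nu)\le\gamma_K\sum_{t<T}\E\|\beta-\hat\beta_t\|\le\gamma_K\sqrt{T\,M(\unif,\nu)}\le(1+o(1))R_0 .
\]

Now let $\Theta'=\{\beta\in\Theta_s:\|\beta\|\ge b_*/2\}$. Every prior $\rho$ on $\Theta'$ is a mixture of $O(\log T)$ priors of the two kinds above. Apply \eqref{eq:main} with all $\pi_i=\unif$, and use \eqref{eq:negl}. For each fixed $\varepsilon$, this gives $L(\pi,\rho)\le(1+\varepsilon+o(1))R_0$ uniformly in $\pi$ and $\rho$. By Lemma~\ref{lem:fan}, some $g'_\rho$ has regret at most $(1+\varepsilon+o(1))R_0$ throughout $\Theta'$. If $\|\beta\|<b_*/2$, every policy has regret at most $2\gamma_K\|\beta\|T\le R_0$. This proves the upper bound.

\paragraph{Unknown sparsity.}
For each $s'\le N=\min\{d,T\}$, choose a policy $\pi_{s'}$ whose worst-case regret on $\Theta_{s'}$ is within $1$ of the minimax value. Theorem~\ref{thm:complete} gives one prior for this list, and it does not depend on $s$. Our conditions imply $s\le N$ eventually. For $\|\beta\|\ge b_*/2$, the additive term is $o(R_0)$ by \eqref{eq:negl}. For smaller $\beta$, the regret is at most $R_0$ as above. \qed

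\subsection{Proof of Corollary~\ref{cor:replica}}
By Theorem~\ref{thm:drop}(a), it suffices to find the limit of $L(\rho)/d=(\gamma_K/d)\sum_{t<T}\E[\|\beta\|-\|\hat\beta_t\|]$ under $\unif$. Clearly $\E\|\beta\|\to\sqrt v$. Let $Q_t=\beta^\top\beta'$, where $\beta'$ is drawn from the posterior given $H_t$. \citet[Eq.~(7) and Theorem 2]{Bar19} prove that, for almost every $\alpha$, $|Q_t|\to q(\alpha)$ in probability when $t/d\to\alpha$.

Given $H_t$, the variable $Q_t$ has mean $\|\hat\beta_t\|^2$. Identifying $\Sigma_t$ with the posterior covariance of $\beta$, its variance is $\|\Sigma_t\|_F^2+2\hat\beta_t^\top\Sigma_t\hat\beta_t\le3\|\Sigma_t\|_F$. By Lemma~\ref{lem:flat} and Jensen's inequality,
\[
\sum_{t<T}\E\Big|\|\hat\beta_t\|-\sqrt{|Q_t|}\Big|\le\sum_{t<T}\big(3\E\|\Sigma_t\|_F\big)^{1/4}=o(T).
\]
Since $|Q_t|\le1$, dominated convergence gives $d^{-1}\sum_{t<T}\E\sqrt{|Q_t|}\to\int_0^\tau\sqrt{q(\alpha)}\,d\alpha$, and the corollary follows. \qed

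\end{document}
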